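\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\tr}{^{\top}}

\title{Learning to Predict under Any Discount with Little Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much memory it takes to learn to predict a weighted sum of future rewards. For geometric weights, one eligibility trace is enough. For other weights, existing methods store a window of observations or maintain many predictions at once, and it has not been known when this is necessary. We answer the question for every discount sequence $w$, in linear Gaussian environments with $n$ features. With $T$ observations and room for $m$ traces, the best achievable squared error is of order $(n/T)(\|w\|_2^2+\|w\|_B^2/m)$, once $T$ is at least $8n$ times the span of $w$. Here $\|\cdot\|_B$ is the norm of the Besov space $B^{1/2}_{1,1}$. The upper bound is attained by traces that rotate at random frequencies. The lower bound matches it up to an absolute constant for all learners with linear memory, and up to the word length for arbitrary learners. It follows that hyperbolic discounting can be learned at the optimal rate with a single trace, that a fixed horizon $D$ takes $\Theta(\log^2D)$ traces, and that the hardest non-increasing discount of span $D$ takes $\Theta(\log^3D)$.
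\end{abstract}

\section{Discounts and memory}

A \emph{discount} is a sequence $w=(w_1,w_2,\ldots)$ that says how much a reward counts if it arrives $k$ steps after a prediction is made. Its \emph{span} is the largest $k$ with $w_k\neq0$, which may be infinite. A constant interest rate gives the geometric discount $w_k=\gamma^{k-1}$. Forecasting the total rainfall over the next $D$ days gives the fixed-horizon discount, with $w_k=1$ for $k\le D$. The preferences of people and animals are often described by the hyperbolic discount $w_k=1/(1+k/h)$.

To learn such a prediction, each reward must be credited to the feature vectors that came before it. Keeping all these vectors takes memory proportional to the span. For a geometric discount they can be replaced by one eligibility trace (Sutton, 1988), and this can be done without changing the learned predictions at all (van Hasselt and Sutton, 2015). The known methods for other discounts are more expensive. Hyperbolic discounts are approximated by a bank of geometric ones (Kurth-Nelson and Redish, 2009; Fedus et al., 2019), and the bank has to grow without bound if the bias is to vanish. Fixed-horizon temporal-difference methods keep a number of vectors that grows polynomially with the horizon (De Asis et al., 2020).

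Which discounts can be learned with little memory, and how much data does a shortage of memory cost? There are lower bounds on the state needed to \emph{compute} a convolution online (Andersson and Yehudayoff, 2025), and on the resources needed to \emph{represent} slowly decaying dependence (Li et al., 2021; Song, 2026). These do not answer the question, because a learner does not have to assign the right credit on each step. It only has to be right on average over the stream.

In this paper we determine the trade-off between memory and data for every discount. It is governed by one number $\kappa(w)$, which can be read off from the Fourier transform of $w$. A learner with $m$ traces loses a factor of order $1+\kappa(w)/m$ in squared error. The hyperbolic discount is not a finite combination of geometric ones, and yet it has $\kappa(w)=O(1)$. The fixed-horizon discount looks simpler, but its $\kappa(w)$ grows with the horizon.

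\section{Outline of the paper}

Section~\ref{sec:setting} defines the problem and two ways to count memory. In Section~\ref{sec:traces} we derive an algorithm that gives the right credit in expectation, and we divide its memory among time scales. A Besov norm comes out of this division. In Section~\ref{sec:bias} we allow some bias, which extends the algorithm to short streams and infinite spans.

We then show that the algorithm cannot be improved. Section~\ref{sec:hard} finds the hardest environments by duality, and shows that learning in them requires tracking a filtered version of the features. Section~\ref{sec:memory} bounds how well a small memory can do this. The main point there is that different time scales compete for the same memory, so that their costs add. Section~\ref{sec:combine} combines the bounds and evaluates them for specific discounts, and Section~\ref{sec:discussion} discusses what remains open.

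\section{The prediction problem and its forward view}\label{sec:setting}

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if this holds in both directions. Sequences are real, they are extended by zero where they are not defined, and $ab$ is the pointwise product. The Fourier transform is $\hat a(\omega)=\sum_ka_ke^{-ik\omega}$, and its norms $\|\hat a\|_p$ are taken with respect to $d\omega/2\pi$. We use the following classical facts (Zygmund, 2002).
\begin{itemize}
\item[(F1)] We have $\max_k|a_k|\le\|\hat a\|_1\le\|a\|_2$ and $\|\widehat{ab}\|_p\le\|\hat a\|_1\|\hat b\|_p$. Convolution with $a$ has operator norm $\|\hat a\|_\infty$ on $\ell^2$.
\item[(F2)] For integers $k_0$ and $L\ge1$, the tent $a_k=(1-|k-k_0|/L)_+$ has $\|\hat a\|_1=1$. The indicator of $L$ consecutive integers has $\|\hat a\|_1\lesssim\log(L+1)$.
\item[(F3)] (Bernstein) If $a_k=0$ for $|k|>L$, then the transform of $(ka_k)_k$ has $L^1$ norm at most $L\|\hat a\|_1$.
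\item[(F4)] (Hardy) If $a$ has finite support and $a_k=0$ for $k>D$, then $\sum_{l\ge0}|a_{D-l}|/(l+1)\le\pi\|\hat a\|_1$.
\end{itemize}

The features $x_t$, for $t\in\mathbb Z$, are independent standard Gaussian vectors in $\R^n$, with $n\ge2$. The rewards respond to them linearly:
\[
r_t=\sum_{k\ge1}\beta_k\tr x_{t-k}+\xi_t\,,
\]
where the $\xi_t$ are independent standard Gaussian noise. An \emph{environment} is any square-summable sequence of vectors $\beta_k$ with gain at most one, meaning that $\|\hat\beta(\omega)\|\le1$ for almost all $\omega$. For a discount $w\in\ell^2$, the return is $G_t=\sum_{k\ge1}w_kr_{t+k}$. The best prediction of $G_t$ from $x_t$ is $x_t\tr\theta_*$, where
\[
\theta_*=\E[G_tx_t]=\sum_{k\ge1}w_kβ_k\,.
\]
The excess squared error of any other weight vector $\theta$ is $\|\theta-\theta_*\|^2$. If $x_t$ is the exploration noise of a Gaussian policy, then $\theta_*$ is also the discounted policy gradient (cf.\ Baxter and Bartlett, 2001).

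A \emph{learner} sees $(x_t,r_t)$ for $t=1,\ldots,T$. It starts from a fixed state $S_0$, updates
\[
S_t=f_t(S_{t-1},x_t,r_1,\ldots,r_t,\rho)\,,
\]
and outputs $\theta_T=f(S_T,r_1,\ldots,r_T,\rho)$. Here $\rho$ is an independent random seed, and the measurable maps $f_t$ and $f$ may depend on $w$, $n$ and $T$. We count memory in two ways.
\begin{itemize}
\item A learner \emph{with $M$ bits} has $S_t\in\{0,1\}^M$ and is otherwise unrestricted.
\item A learner \emph{with $M$ linear registers} has $S_t\in\R^M$, and $f_t$ is affine in $(S_{t-1},x_t)$. Its coefficients may depend in any way on the time, the rewards so far and the seed. This covers any bank of accumulating traces, with any rule for decaying, mixing or resetting them on the basis of that information.
\end{itemize}
Free access to old rewards only strengthens our lower bound, and our algorithm will not use it. The \emph{risk} of a learner is the supremum of $\E\|\theta_T-\theta_*\|^2$ over environments.

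One variance bound will be used repeatedly. For any fixed real $T\times T$ matrix $K$,
\begin{equation}\label{eq:var}
\E\Big\|\sum_{s,t}K_{ts}\,(r_tx_s-\beta_{t-s})\Big\|^2\le3n\|K\|_F^2\,.
\end{equation}
To see this, fix a coordinate $i$. Let $\Sigma$ be the covariance matrix of the rewards, and let $\Gamma_{st}=\E[x_{s,i}r_t]$. The bound on the gain gives $\|\Sigma\|\le2$ and $\|\Gamma\|\le1$. By the formula for Gaussian fourth moments, the variance of coordinate $i$ is $\operatorname{tr}(K\tr\Sigma K)+\operatorname{tr}(K\Gamma K\Gamma)\le3\|K\|_F^2$.

If the span is $D\le T/2$, the natural estimate is the \emph{forward view}
\begin{equation}\label{eq:forward}
\theta_T=\sum_{s=1}^{T-1}x_s\sum_{k=1}^{T-s}\frac{w_k}{T-k}\,r_{s+k}\,.
\end{equation}
It is unbiased, and by \eqref{eq:var} its risk is at most $6n\|w\|_2^2/T$. Computed directly, it needs the last $D$ feature vectors. We want the same accuracy with less memory.

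\section{Rotating traces and the emergence of a Besov norm}\label{sec:traces}

Let $T\ge16$, and let $m\ge1$ be an integer. In this section we construct a learner for a discount $v\ne0$ of span at most $T/8$.

We first separate the time scales. Let $\varphi_0$ be the indicator of $k=1$. For $j\ge1$, let $\varphi_j$ rise linearly from $0$ at $2^{j-1}$ to $1$ at $2^j$, fall linearly to $0$ at $2^{j+1}$, and vanish elsewhere. These windows sum to one on $k\ge1$. Each window with $j\ge1$ is one tent plus half of another, so $\|\hat\varphi_j\|_1\le3/2$. We write $v^j=\varphi_jv$.

Consider one scale $j$ with $v^j\neq0$, and a block of $N=N_j=2^{j+2}$ consecutive steps. The restriction on the span ensures that $N\le T$. The block contains $N-k$ pairs of times at lag $k$, so each pair should get the credit $a_k=v^j_k/(N-k)$ for $k<N/2$, and $a_k=0$ otherwise. Expanding $1/(N-k)=\sum_{l\ge0}k^l/N^{l+1}$ and applying (F3) to each term gives
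\begin{equation}\label{eq:a}
\|\hat a\|_1\le\frac2N\|\widehat{v^j}\|_1\,.
\end{equation}
Now draw a frequency $\omega$ with density proportional to $|\hat a(\omega)|$, and set $\zeta=\|\hat a\|_1\,\hat a(\omega)/|\hat a(\omega)|$. By Fourier inversion, $\E[\zeta e^{ik\omega}]=a_k$. With $s$ and $t$ ranging over the block, and the expectation taken over $\omega$ only,
\begin{align*}
\sum_sx_s\sum_{t>s}a_{t-s}r_t
&=\E\sum_sx_s\sum_{t>s}\operatorname{Re}\big(\zeta e^{i\omega(t-s)}\big)r_t\\
&=\E\sum_tr_t\operatorname{Re}\Big(\zeta\underbrace{\sum_{s<t}e^{i\omega(t-s)}x_s}_{\textstyle=\mathbf e_t}\Big)\,.\tag{exchanging the sums}
\end{align*}
This is the usual passage from a forward view to a backward view, except that it holds in expectation. The complex trace $\mathbf e_t$ is zero on the first step of the block and satisfies $\mathbf e_{t+1}=e^{i\omega}(\mathbf e_t+x_t)$. Complex discounts were used by De Asis et al.\ (2018) to detect periodicity. Sampling frequencies is the device of Rahimi and Recht (2007), and Tallec and Ollivier (2018) use unbiased random compression to save memory in recurrent learning.

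We call $Y=\sum_tr_t\operatorname{Re}(\zeta\mathbf e_t)$ a \emph{probe}. Its overall mean is $\sum_k(N-k)a_k\beta_k=\sum_kv^j_k\beta_k$. Given $\omega$, its variance is at most $\frac32n|\zeta|^2N^2$, by \eqref{eq:var}. Its mean given $\omega$ has norm at most $|\zeta|N$, because for each unit vector $u$ the matrix $(u\tr\beta_{t-s})_{t,s}$ has operator norm at most one. Hence, by \eqref{eq:a},
\begin{equation}\label{eq:probe}
\E\|Y\|^2\le8n\|\widehat{v^j}\|_1^2\,.
\end{equation}

A probe occupies one trace for $2^{j+2}$ steps. If scale $j$ gets a share $p_j$ of $m$ traces, the average of its probes has a sampling variance of about $n2^j\|\widehat{v^j}\|_1^2/(p_jmT)$. The sum of these terms is smallest for
\begin{equation}\label{eq:besov}
p_j=\frac{2^{j/2}\|\widehat{v^j}\|_1}{\|v\|_B}\,,\qquad\text{where}\qquad
\|v\|_B=\sum_{j\ge0}2^{j/2}\|\widehat{\varphi_jv}\|_1\,.
\end{equation}
This is the norm of the Besov space $B^{1/2}_{1,1}$. With $2^j$ in place of $2^{j/2}$ it would be equivalent to the nuclear norm of the Hankel matrix of $v$ (Peller, 2003), which is a familiar measure of the complexity of a linear system (Shah et al., 2012). From (F1) and the Cauchy--Schwarz inequality we get, for a discount of span $D$,
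\begin{equation}\label{eq:compare}
\|v^j\|_2^2\le2^{j+1}\|\widehat{v^j}\|_1^2
\qquad\text{and}\qquad
\|v\|_2/\sqrt2\le\|v\|_B\le2\sqrt D\,\|v\|_2\,.
\end{equation}

To turn the shares into a schedule, define for each $j$ with $p_j>0$
\[
m_j=\lceil mp_j\rceil\,,\qquad T_j=\min(1,mp_j)\,T\,,\qquad q_j=\lfloor T_j/N_j\rfloor\,.
\]
Scale $j$ runs $m_j$ independent probes on each of $q_j$ consecutive blocks. If $q_j=0$, the scale is dropped. A scale with $mp_j\ge1$ gets its own $m_j\le2mp_j$ traces. The other scales take turns on shared traces, and we open a new trace whenever the next scale does not fit in the time that remains. Any two consecutive shared traces are together busy for more than $T$ steps. Their number is therefore less than $1+2\sum mp_j$, where the sum is over the sharing scales. So we use at most $2m$ traces in total. If $m=1$, then $\sum_jT_j=T$ and one trace is enough.

The complete algorithm starts from $\theta_0=0$ and is as follows:
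\begin{equation}\label{alg}
\begin{array}{ll}
\text{when a probe starts:}&\text{draw }(\omega,\zeta)\text{ for its scale }j\text{, and set }\mathbf e_t=0;\\[3pt]
\text{on each step:}&\theta_t=\theta_{t-1}+r_t\sum_{\text{active probes}}\operatorname{Re}(\zeta\mathbf e_t)/(m_jq_j),\\[3pt]
&\mathbf e_{t+1}=e^{i\omega}(\mathbf e_t+x_t)\text{ for each active probe.}
\end{array}
\end{equation}
It has at most $5mn$ linear registers. Apart from drawing the frequencies, which does not involve the data, it takes $O(mn)$ time per step.

The error of \eqref{alg} has three sources. The first is the choice of frequencies. Given the data, the probes are independent. Each scale that is not dropped has $q_j\ge T_j/(2N_j)$ and $m_jT_j\ge mp_jT$. By \eqref{eq:probe}, the expected conditional variance is therefore at most
\[
\sum_{j:\,q_j\ge1}\frac{8n\|\widehat{v^j}\|_1^2}{m_jq_j}\le\sum_j\frac{64\,n\,p_j^2\|v\|_B^2}{mp_jT}=\frac{64\,n\|v\|_B^2}{mT}\,.
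\]

The second source is the data. The mean of $\theta_T$ given the data has the form $\sum_{s,t}K_{ts}r_tx_s$. Scale $j$ contributes to $K$ a matrix with squared Frobenius norm $\sum_k(N_j-k)a_k^2/q_j\le4\|v^j\|_2^2/T_j$, and at most two scales contribute to any entry. By \eqref{eq:var} and \eqref{eq:compare}, the variance of this mean is at most
\[
24n\sum_{j:\,q_j\ge1}\|v^j\|_2^2\Big(\frac1T+\frac1{mp_jT}\Big)\le\frac{24\,n\|v\|_2^2}T+\frac{48\,n\|v\|_B^2}{mT}\,.
\]

The third source is the bias from the dropped scales. A dropped scale has $p_j<N_j/(mT)$, and Parseval's identity gives $\|\sum_kv^j_k\beta_k\|\le\|\widehat{v^j}\|_1=2^{-j/2}p_j\|v\|_B$. The total bias is thus at most
\[
\|v\|_B\sum_{j\ge0}2^{-j/2}\min\Big(1,\frac{2^{j+2}}{mT}\Big)\lesssim\frac{\|v\|_B}{\sqrt{mT}}\,.
\]
Together these give
\begin{equation}\label{eq:upper}
\E\Big\|\theta_T-\sum_kv_k\beta_k\Big\|^2\lesssim\frac nT\Big(\|v\|_2^2+\frac{\|v\|_B^2}m\Big)\,.
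\end{equation}

\section{Trading bias for memory}\label{sec:bias}

When data are scarce, it can pay to learn a simpler discount $v$ in place of $w$. Let $\mathcal B$ be the set of sequences $b$ on $k\ge1$ with $\|\hat b\|_\infty\le1$, and define
\[
\|a\|_\circ=\sup_{b\in\mathcal B}\langle a,b\rangle\le\|\hat a\|_1\,.
\]
For each unit vector $u$, the sequence $(u\tr\beta_k)_k$ lies in $\mathcal B$. The substitution therefore adds a bias of norm at most $\|w-v\|_\circ$. The best compromise is
\begin{equation}\label{eq:Phi}
\Phi_m(w)=\inf_v\Big\{\|w-v\|_\circ+\sqrt{\frac nT}\,\|v\|_2+\sqrt{\frac n{mT}}\,\|v\|_B\Big\}\,,
\end{equation}
where $v$ ranges over the discounts of finite span.

To shorten a discount we multiply it by the taper $V^D_k=\min(1,(2-|k|/D)_+)$. This is twice one tent minus another, so $\|\widehat{V^D}\|_1\le3$. By (F1), tapering increases each of the three norms in \eqref{eq:Phi} by a factor of at most $3$.

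\begin{theorem}\label{thm:upper}
Let $w\in\ell^2$ and $T\ge16$, let $m\ge1$ be an integer, and let $V=V^{\lfloor T/16\rfloor}$. There is a learner with $5mn$ linear registers whose risk $R$ satisfies
\[
\sqrt R\lesssim\Phi_m(w)+\|w-Vw\|_\circ\,.
\]
The last term is zero if the span of $w$ is at most $T/16$. The same bound is attained by a learner with $O(mn\log T)$ bits.
\end{theorem}
\begin{proof}
We may assume that $w\ne0$. Then $\Phi_m(w)>0$, because $\|\cdot\|_\circ$ and $\|\cdot\|_2$ both bound every coordinate. Choose $v'$ that attains \eqref{eq:Phi} within a factor of two, and run \eqref{alg} with $v=Vv'$, whose span is at most $T/8$. (If $v=0$, output zero.) Since $w-v=(w-Vw)+V(w-v')$, the first claim follows from \eqref{eq:upper}.

For the second claim we may assume that $m\le T$, because by \eqref{eq:compare} a larger $m$ improves \eqref{eq:upper} by at most a constant factor. There are then at most $2T$ traces, and $|\zeta|\le\|v\|_2$ for every probe. Clip each input number to $[-T,T]$. After each step, round the real and imaginary parts of the traces to multiples of $T^{-5}$, and the weights to multiples of $T^{-5}\|v\|_2$. The trace entries are $O(T^2)$ and the weights are $O(T^5\|v\|_2)$, so each fits in $O(\log T)$ bits.

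Rotations do not amplify errors, so rounding changes each trace entry by at most $T^{-4}$, and each weight by $O(\|v\|_2/T)$. Gaussian tails imply that clipping changes each product $r_tx_{s,i}$ by $O(T^{-4})$ in $L^2$. A weight is a combination of at most $T^2$ such products, with coefficients at most $2T\|v\|_2$, so clipping also changes it by $O(\|v\|_2/T)$ in $L^2$. Hence \eqref{eq:upper} still holds.
\end{proof}

\section{Hard environments and the emergence of a tracking problem}\label{sec:hard}

We now show that no learner does substantially better than $\Phi_m(w)$. In this section and the next, $m\ge1$ need not be an integer, and $\delta=\sqrt{n/(mT)}$. As in the theory of estimating linear functionals (Donoho, 1994), we find the hardest problem by dualizing the trade-off between bias and variance.

\begin{lemma}\label{lem:dual}
$\Phi_m(w)$ is the maximum of $\langle w,b\rangle$ over those $b\in\mathcal B$ that can be written as
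\begin{equation}\label{eq:b}
b=b'+\sum_{j\ge0}\varphi_jg_j\,,\qquad\text{with }\ \|b'\|_2\le\sqrt{n/T}\ \text{ and }\ \|\hat g_j\|_\infty\le\delta2^{j/2}\,,
\end{equation}
where each $g_j$ is a sequence on $\mathbb Z$.
\end{lemma}
\begin{proof}
If $a$ has finite support, then $\|\hat a\|_1=\max\{\langle a,g\rangle:\|\hat g\|_\infty\le1\}$. For $a\neq0$ the maximum is attained at $\hat g=\hat a/|\hat a|$, which has real coefficients. So the expression in braces in \eqref{eq:Phi} is the maximum of
\[
F=\langle w,b\rangle+\Big\langle v,\;b'+\sum_j\varphi_jg_j-b\Big\rangle
\]
over all $b\in\mathcal B$ and all $b'$ and $g_j$ that obey the norm bounds in \eqref{eq:b}. These variables range over a product of weakly compact convex subsets of $\ell^2$. For fixed $v$, only finitely many $g_j$ matter, so $F$ is affine and continuous on this product. It is also affine in $v$.

The minimax theorem of Fan (1953) states that the infimum and maximum can be exchanged for a function that is convex in one variable and is concave and continuous in another, if the latter ranges over a compact convex set. After the exchange, the infimum over $v$ is $\langle w,b\rangle$ if the equality in \eqref{eq:b} holds, and $-\infty$ otherwise.
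\end{proof}

Fix a maximizer $b$, and suppose that $w\neq0$, so that $\langle w,b\rangle>0$. For each unit vector $u\in\R^n$, consider the environment $\beta_k=b_ku$, in which $\theta_*=\Phi_m(w)\,u$. The learner has to find the direction $u$.

Let $\Pi=I-uu\tr$, and let $z_t=\Pi x_t$, which we regard as a standard Gaussian vector in $n-1$ dimensions. Let $\G$ be generated by the seed, all the $\xi_t$ and all the $u\tr x_t$. In environment $u$, the rewards are determined by $\G$, and the $z_t$ are independent of $\G$. The next lemma says that the learner can only locate $u$ if its memory tracks the filtered features
\[
y_t=\sum_{s=1}^{t-1}b_{t-s}z_s\,.
\]
It is a form of the van Trees inequality (Gill and Levit, 1995), which Barnes et al.\ (2020) applied to estimation from quantized messages. We work on the sphere because then only directions orthogonal to $u$ matter, and in those directions the features are exactly independent of the rewards.

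\begin{lemma}\label{lem:sphere}
Suppose that $\sum_{t=1}^T\E\big\|\E[y_t\mid S_{t-1},\G]\big\|^2\le J$ in every environment $u$. Then the risk of the learner satisfies
\[
\sqrt R\ge\Phi_m(w)\,\frac{n-1}{n-1+\sqrt J}\,.
\]
\end{lemma}
\begin{proof}
Let $\tilde u$ be the projection of $\theta_T/\Phi_m(w)$ onto the unit ball, and let $\epsilon=\sqrt R/\Phi_m(w)$. Then $\E_u\|\tilde u-u\|^2\le\epsilon^2$ for all unit vectors $u$.

Define $\mu(u)=\E_u\tilde u$ for all $u\in\R^n$. Given the features, the rewards are independent Gaussians with unit variance and means $u\tr\sum_kb_kx_{t-k}$. These sums are square integrable and $\tilde u$ is bounded, so we may differentiate under the expectation. Thus $\mu$ is continuously differentiable, with
\[
D\mu(u)=\E_u[\tilde u\,U\tr]\,,\qquad U=\sum_{t=1}^T\xi_t\sum_{k\ge1}b_kx_{t-k}\,.
\]

Fix a unit vector $u$, and let $\bar y_t=\E[y_t\mid S_{t-1},\G]$. The pair $(S_T,\G)$ is determined by $S_{t-1}$, $\G$ and $z_t,\ldots,z_T$. Conditioned on these, the $t$-th term of $\Pi U$ has mean $\xi_t\bar y_t$. Here we use that $z_t,\ldots,z_T$ and the unobserved $z_s$ with $s\le0$ are independent of each other and of $(y_t,S_{t-1},\G)$. Therefore
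\[
\E[\Pi U\mid S_T,\G]=\E\Big[\sum_t\xi_t\bar y_t\;\Big|\;S_T,\G\Big]\,.
\]
The state $S_{t-1}$ does not depend on $\xi_t,\xi_{t+1},\ldots$, and so neither does $\bar y_t$. The terms $\xi_t\bar y_t$ are therefore orthogonal, and the left-hand side has second moment at most $J$.

Now $\tilde u$ is determined by $(S_T,\G)$, and $\|\Pi\tilde u\|\le\|\tilde u-u\|$. By the Cauchy--Schwarz inequality,
\[
\operatorname{tr}\big(\Pi\,D\mu(u)\big)=\E_u\big[(\Pi\tilde u)\tr\,\E[\Pi U\mid S_T,\G]\big]\le\epsilon\sqrt J\,.
\]
By the divergence theorem on the sphere, $\operatorname{tr}(\Pi\,D\mu(u))$ and $(n-1)\,u\tr\mu(u)$ have the same average over uniformly distributed $u$. Since $u\tr\mu(u)\ge1-\epsilon$, we get $(n-1)(1-\epsilon)\le\epsilon\sqrt J$, which is the claim.
\end{proof}

\section{Sharing memory between time scales}\label{sec:memory}

Once $\G$ is fixed, the learner is a deterministic machine that reads the $z_t$. At a single time scale, its state acts as a message from one block of steps to a later block. This resembles the estimation of correlations with limited communication (Hadar et al., 2019; Sahasranand and Tyagi, 2021). But treating the scales one at a time would only give the largest term of the sum in \eqref{eq:besov}. To get the whole sum, we must show that a learner cannot use all of its memory at every scale at once.

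For bits, we split the entropy of the state according to the age of the inputs, much as Braverman et al.\ (2020) do for counting. For linear registers, we start from the bound on memory capacity by dimension (Jaeger, 2002), and add that a register cannot mix new inputs with old ones without forgetting some of the old.

\begin{lemma}\label{lem:memory}
Let $z_1,\ldots,z_T$ be independent standard Gaussian vectors. Let $S_0$ be fixed and let $S_t=F_t(S_{t-1},z_t)$, where either $S_t\in\{0,1\}^M$, or $S_t\in\R^M$ and each $F_t$ is affine. For $j\ge3$, let $b^j$ be supported on $2^{j-1}<k<2^{j+1}$, with $\|\widehat{b^j}\|_\infty\le\lambda2^{j/2}$. Define $y^j_t=\sum_{s=1}^{t-1}b^j_{t-s}z_s$. Then
\[
\sum_{t=1}^T\E\Big\|\E\Big[\sum_{j\ge3}y^j_t\;\Big|\;S_{t-1}\Big]\Big\|^2\lesssim\lambda^2MT\,.
\]
\end{lemma}
\begin{proof}
Call the left-hand side $X$, and let $L_j=2^{j-3}$. Then $b^j$ is supported on $(4L_j,16L_j)$, and $\|\widehat{b^j}\|_\infty^2\le8\lambda^2L_j$. For each $j$, take a grid of integers with spacing $L_j$. Our inequalities will hold for every choice of offsets for these grids. At the end we average over the offsets, so that each integer lies on grid $j$ with probability $1/L_j$.

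Let $\sigma_j(t)$ be the point of grid $j$ in $[t-3L_j,\,t-2L_j)$. If $\sigma_j(t)=\sigma$, then $y^j_t$ involves only the inputs in the window
\[
W_j(\sigma)=\{s\ge1:\ \sigma-16L_j<s\le\sigma-L_j\}\,.
\]
In particular, $y^j_t=0$ unless $1\le\sigma\le T$.

In both cases we will replace $y^j_t$ by its conditional mean $\tilde y^j_t$ given $S_\sigma$ and possibly some of $z_1,\ldots,z_\sigma$. Conditioning also on the inputs after $\sigma$ would not change this mean, and those inputs together with $S_\sigma$ determine $S_{t-1}$. So the replacement does not change the conditional mean given $S_{t-1}$, and
\begin{equation}\label{eq:X}
X\le\sum_{t=1}^T\E\Big\|\sum_j\tilde y^j_t\Big\|^2\,.
\end{equation}

\emph{Bits.} With $\sigma=\sigma_j(t)$, let $\tilde y^j_t$ be the conditional mean of $y^j_t$ given $S_\sigma$ and the inputs up to time $\sigma-16L_j$. It is a function of the inputs up to time $\sigma$, and it has mean zero given the inputs up to time $\sigma-16L_j$. If $j'\ge j+4$, then
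\[
\sigma_{j'}(t)<t-32L_j<\sigma_j(t)-16L_j\,,
\]
so $\tilde y^j_t$ and $\tilde y^{j'}_t$ are orthogonal. Splitting the scales by their residue modulo $4$ gives $X\le4\sum_j\sum_t\E\|\tilde y^j_t\|^2$.

For $s\in W_j(\sigma)$, let $\tilde z_s$ be the mean of $z_s$ under the same conditioning. Let $H_\sigma(L)\in[0,M\ln2]$ be the entropy of $S_\sigma$ given the inputs up to time $\sigma-L$. A distribution with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ from the standard Gaussian. Hence $\frac12\sum_{s\in W_j(\sigma)}\E\|\tilde z_s\|^2$ is at most the mutual information between $S_\sigma$ and the inputs in the window, given the earlier inputs. This information equals $H_\sigma(16L_j)-H_\sigma(L_j)$. By the convolution bound in (F1),
\[
\sum_{t:\,\sigma_j(t)=\sigma}\E\|\tilde y^j_t\|^2\le16\lambda^2L_j\big(H_\sigma(16L_j)-H_\sigma(L_j)\big)\,.
\]
Averaging over the offsets cancels the factor $L_j$. Since $16L_j=L_{j+4}$, the sum over $j$ then telescopes:
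\[
X\le64\lambda^2\sum_{\sigma=1}^T\sum_{j\ge3}\big(H_\sigma(L_{j+4})-H_\sigma(L_j)\big)\le256\lambda^2MT\ln2\,.
\]

\emph{Linear registers.} Stack the inputs into one vector $z$. Its conditional mean given $S_\sigma$ and the inputs after $\sigma$ is $Q_\sigma z$, for an orthogonal projection $Q_\sigma$. The ranges of these projections decrease with $\sigma$. Each $Q_\sigma$ is the direct sum of a projection of rank at most $M$ on the times up to $\sigma$ and the identity on the later times. Write $Q_\sigma(s,s')$ for its blocks, and for $s,s'\le\sigma$ define
\[
P_\sigma(s,s')=\|Q_\sigma(s,s')\|_F^2\,,\qquad\eta_\sigma(s')=\sum_{s\le\sigma}P_\sigma(s,s')\,.
\]
Thus $\eta_\sigma(s')$ measures how much of $z_{s'}$ is still held at time $\sigma$. We have
\begin{equation}\label{eq:capacity}
\sum_{s'\le\sigma}\eta_\sigma(s')\le M\,,\qquad\text{and}\qquad
\sum_{\tau<s\le\sigma}P_\sigma(s,s')\le\eta_\tau(s')-\eta_\sigma(s')\quad\text{for }s'\le\tau\le\sigma\,.
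\end{equation}
The first inequality is the bound on the rank. For the second, Pythagoras' theorem shows that the right-hand side is the squared Frobenius norm of block column $s'$ of $Q_\tau-Q_\sigma$, and $Q_\tau(s,s')=0$ for $s>\tau$.

With $\sigma=\sigma_j(t)$, take
\[
\tilde y^j_t=\E[y^j_t\mid S_\sigma]=\sum_{s'\le\sigma}A^j_t(s')z_{s'}\,,\qquad A^j_t(s')=\sum_{s\in W_j(\sigma)}b^j_{t-s}Q_\sigma(s,s')\,.
\]
For given $t$ and $s'$, only scales with $L_j<t-s'$ contribute, and over these scales $\sum_j(L_j/(t-s'))^{1/2}\lesssim1$. So \eqref{eq:X} and the Cauchy--Schwarz inequality give
\[
X\le\sum_{t,s'}\Big\|\sum_jA^j_t(s')\Big\|_F^2\lesssim\sum_{j,t}\ \sum_{s'\le\sigma_j(t)}\Big(3+\frac{\sigma_j(t)-s'}{L_j}\Big)^{1/2}\|A^j_t(s')\|_F^2\,.
\]
By (F1), the sum of $\|A^j_t(s')\|_F^2$ over the times $t$ with $\sigma_j(t)=\sigma$ is at most $8\lambda^2L_j\sum_{s\in W_j(\sigma)}P_\sigma(s,s')$. Each $s$ lies in at most four of the windows $W_j(\sigma)$, and for these $L_j\asymp\sigma-s$. Averaging over the offsets therefore gives
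\begin{equation}\label{eq:ages}
X\lesssim\lambda^2\sum_{\sigma=1}^T\sum_{s<\sigma}\sum_{s'\le\sigma}\Big(1+\frac{\sigma-s'}{\sigma-s}\Big)^{1/2}P_\sigma(s,s')\,.
\end{equation}
By the first part of \eqref{eq:capacity}, the terms with $\sigma-s\ge(\sigma-s')/4$ sum to at most $\sqrt5MT$.

For the other terms, fix $s'$. Write $\alpha=\sigma-s'$ and $\Delta_l=\eta_{s'+l-1}(s')-\eta_{s'+l}(s')\ge0$. Group the times $s$ by the power of two $d$ that satisfies $\sigma-s<d\le2(\sigma-s)$, and note that $d<\alpha/2$. By the second part of \eqref{eq:capacity} with $\tau=\sigma-d$, such a group contributes at most a constant times
\[
\sqrt{\alpha/d}\sum_{\alpha-d<l\le\alpha}\Delta_l\,.
\]
A given $\Delta_l$ appears here only if $\alpha<2l$ and $d<l$, and for each $d$ it appears for at most $d$ values of $\alpha$. Its total coefficient is thus $\lesssim\sum_{d<l}d\sqrt{l/d}\lesssim l$, where $d$ runs over powers of two. Summation by parts gives $\sum_ll\Delta_l\le\sum_{\sigma=s'}^T\eta_\sigma(s')$. Summed over $s'$, this is at most $MT$. Hence \eqref{eq:ages} gives $X\lesssim\lambda^2MT$.
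\end{proof}

\begin{theorem}\label{thm:lower}
Let $w\in\ell^2$, $T\ge1$ and $M=mn$ with $m\ge1$. Every learner with $M$ bits, and every learner with $M$ linear registers, has risk $R\gtrsim\Phi_m(w)^2$.
\end{theorem}
\begin{proof}
We bound $J$ in Lemma~\ref{lem:sphere} by splitting $b$ as in \eqref{eq:b}. The part $b'+\sum_{j\le2}\varphi_jg_j$ has $\ell^2$ norm $\lesssim\sqrt{n/T}$. Its contribution to $y_t$ has second moment $\lesssim n^2/T$, even before conditioning. For $j\ge3$, the sequences $b^j=\varphi_jg_j$ satisfy the conditions of Lemma~\ref{lem:memory} with $\lambda=3\delta/2$. We apply that lemma for each fixed value of the variables that generate $\G$. It follows that we can take $J\lesssim n^2+\delta^2MT=2n^2$. Since $n-1\ge n/2$, Lemma~\ref{lem:sphere} gives the result.
\end{proof}

\section{Combining the bounds and counting traces}\label{sec:combine}

Theorems~\ref{thm:upper} and~\ref{thm:lower} match whenever the span is at most $T/16$. With somewhat more data, bias no longer helps and the answer becomes explicit. For $w\neq0$, define
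\[
\kappa(w)=\|w\|_B^2\,/\,\|w\|_2^2\,.
\]

\begin{theorem}\label{thm:main}
Let $w\neq0$ have span $D$, and let $T\ge8nD$ and $M\ge5n$. The minimax risk over learners with $M$ linear registers is of order
\begin{equation}\label{eq:main}
\frac{n\|w\|_2^2}T\Big(1+\frac{n\,\kappa(w)}M\Big)\,,
\end{equation}
up to absolute constants. Every learner with $M$ bits has risk at least of this order, and some learner with $O(M\log T)$ bits has risk at most of this order.
\end{theorem}
\begin{proof}
Write $\Psi(a)=\sqrt{n/T}\,(\|a\|_2+\|a\|_B/\sqrt m)$. It suffices to show that $\Phi_m(w)\asymp\Psi(w)$ for all $m\ge1$. We can then apply Theorem~\ref{thm:upper} with $m=\lfloor M/(5n)\rfloor$, noting that $T\ge16D$, and Theorem~\ref{thm:lower} with $m=M/n$.

Taking $v=w$ gives $\Phi_m(w)\le\Psi(w)$. Conversely, for any $v$, let $a=V^D(w-v)=w-V^Dv$, whose span is less than $2D$. We have $|a_k|\le\|a\|_\circ$, and
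\[
\|\widehat{\varphi_ja}\|_1=\max_{\|\hat g\|_\infty\le1}\langle a,\varphi_jg\rangle\le\tfrac32\|a\|_\circ\,.
\]
So $\|a\|_2+\|a\|_B\lesssim\sqrt D\,\|a\|_\circ$. Since $nD\le T$, this gives $\Psi(a)\lesssim\|a\|_\circ\le3\|w-v\|_\circ$. Therefore $\Psi(w)\le\Psi(a)+\Psi(V^Dv)\lesssim\|w-v\|_\circ+\Psi(v)$, and we take the infimum over $v$.
\end{proof}

The first factor in \eqref{eq:main} is the accuracy of the forward view \eqref{eq:forward}. Up to constants, $\kappa(w)$ is therefore the number of traces that is necessary and sufficient to match the forward view. We evaluate it first for discounts of finite span.

\begin{theorem}\label{thm:examples}
Let $D\ge2$.
\begin{itemize}
\item[(a)] The fixed-horizon discount of span $D$ has $\kappa\asymp\log^2D$.
\item[(b)] The largest $\kappa$ among non-increasing discounts of span at most $D$ is of order $\log^3D$.
\item[(c)] The largest $\kappa$ among all discounts of span at most $D$ is of order $D$.
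\end{itemize}
\end{theorem}
\begin{proof}
Let $\chi_L$ be the indicator of $\{1,\ldots,L\}$. We have $\varphi_j\chi_L=\varphi_j\chi_{\min(L,2^{j+1})}$, so (F1) and (F2) give $\|\widehat{\varphi_j\chi_L}\|_1\lesssim j+1$ for all $L$. If $\varphi_j(L)\ge1/2$, then $\varphi_j(L-l)\ge1/4$ for $0\le l\le2^{j-3}$. In that case (F4) gives the matching bound $\|\widehat{\varphi_j\chi_L}\|_1\gtrsim j+1$.

(a) The scales with $2^{j+1}\le D$ have $\varphi_j\chi_D=\varphi_j$, and together they contribute $O(\sqrt D)$ to $\|\chi_D\|_B$. At most two other scales contribute. They have $2^j\asymp D$, and one of them has $\varphi_j(D)\ge1/2$. Hence $\|\chi_D\|_B\asymp\sqrt D\log D$, while $\|\chi_D\|_2^2=D$.

(b) On the support of $\varphi_j$, a non-increasing $w$ of finite span is a nonnegative combination of the $\chi_L$, with total weight at most $w_{\lceil2^{j-1}\rceil}$. Monotonicity also gives $\sum_j2^jw_{\lceil2^{j-1}\rceil}^2\lesssim\|w\|_2^2$. By the Cauchy--Schwarz inequality,
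\[
\|w\|_B\lesssim\sum_{j\le1+\log_2D}(j+1)\,2^{j/2}\,w_{\lceil2^{j-1}\rceil}\lesssim(\log D)^{3/2}\|w\|_2\,.
\]
For the converse, let $l=\lfloor\log_2D\rfloor$ and take the staircase $w=\sum_{i=0}^l2^{-i/2}\chi_{2^i}$. It has $w_k\asymp k^{-1/2}$ for $k\le2^l$, so $\|w\|_2^2\asymp l$. For $j\le l$,
\[
\varphi_jw=2^{-j/2}\varphi_j\chi_{2^j}+\varphi_j\sum_{j<i\le l}2^{-i/2}\,,
\]
so $2^{j/2}\|\widehat{\varphi_jw}\|_1\ge cj-C$ for absolute constants $c,C>0$. For large $l$, this gives $\|w\|_B\gtrsim l^2$ and $\kappa\gtrsim l^3$. For small $l$, use $\kappa\ge1/2$ from \eqref{eq:compare}.

(c) By \eqref{eq:compare}, $\kappa\le4D$. The indicator of $k=D$ has $\|w\|_B=\sum_j2^{j/2}\varphi_j(D)\asymp\sqrt D$.
\end{proof}

All of these costs come from jumps in the discount. Our last result shows that a slow but smooth decay can be free, even when the span is infinite.

\begin{theorem}\label{thm:smooth}
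For any $w$ with $\|w\|_B<\infty$ and any $T\ge16$, algorithm \eqref{alg} with a single trace achieves risk $\lesssim n\|w\|_B^2/T$. In particular, let $h\ge1$, and let $w$ be either the geometric discount with $\gamma=1-1/h$, or $w_k=(1+k/h)^{-\nu}$ with $\nu>1/2$. Then one trace achieves risk $O(nh/T)$. If $T\ge nh$, every learner has risk $\Omega(nh/T)$, however many bits or registers it has. These constants depend only on $\nu$.
\end{theorem}
\begin{proof}
Run \eqref{alg} with $m=1$ and $v=Vw$, where $V=V^{\lfloor T/16\rfloor}$. The bias due to the taper is at most
\[
\|w-Vw\|_\circ\le4\sum_{j:\,2^{j+1}>T/16}\|\widehat{\varphi_jw}\|_1\lesssim\|w\|_B/\sqrt T\,.
\]
With \eqref{eq:upper} and $\|v\|_2\le\sqrt2\|v\|_B\le3\sqrt2\|w\|_B$, this proves the first claim.

For a sequence $a$ of finite support, let $(\nabla a)_k=a_{k+1}-a_k$, so that $|\widehat{\nabla a}(\omega)|=|e^{i\omega}-1|\,|\hat a(\omega)|$. Applying the Cauchy--Schwarz inequality separately on $|\omega|\le2^{-j}$ and on its complement gives
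\[
2^{j/2}\|\hat a\|_1\lesssim\|a\|_2+2^j\|\nabla a\|_2\,.
\]
Both discounts satisfy $w_k+k|w_{k+1}-w_k|=O(\min(1,(h/k)^\nu))$, where we take $\nu=1$ in the geometric case. The slope of $\varphi_j$ is at most $2^{1-j}$. So for $a=\varphi_jw$ the right-hand side is $O(2^{j/2}\min(1,(h/2^j)^\nu))$. Since $\nu>1/2$, summing over $j$ gives $\|w\|_B=O(\sqrt h)$.

For the lower bound, take $b=b'=\sqrt{n/(hT)}\,\chi_{\lfloor h\rfloor}$ and all $g_j=0$ in Lemma~\ref{lem:dual}. This $b$ lies in $\mathcal B$ because $T\ge nh$. Since $w_k=\Omega(1)$ for $k\le h$, we get $\Phi_m(w)=\Omega(\sqrt{nh/T})$ for every $m$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have determined how the accuracy of a learned prediction depends on the discount, the amount of data and the amount of memory. The relevant property of a discount is not how many exponentials it takes to approximate it. A fixed bank of geometric traces remains biased for the hyperbolic discount however long it runs, whereas one trace that keeps changing its frequency attains the optimal rate. What matters is the Besov norm, and every non-increasing discount can be learned as well as by the forward view, up to a constant factor, with a number of traces that is polylogarithmic in its span.

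For linear registers, the bounds in Theorem~\ref{thm:main} agree up to absolute constants. For arbitrary learners they differ by the $O(\log T)$ bits that we spend on each stored number, and we have not determined the exact number of bits. Our environments have independent Gaussian features and linear rewards. The lower bound carries over to every class of problems that contains them, but the upper bound is proved only for this class, and its schedule uses the length of the stream. Extending it to correlated features with unknown covariance, and to methods that bootstrap, remains open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Andersson, J. D. and Yehudayoff, A. (2025). On the space complexity of online convolution. arXiv preprint.

Barnes, L. P., Han, Y., and \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{Journal of Machine Learning Research} 21.

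Baxter, J. and Bartlett, P. L. (2001). Infinite-horizon policy-gradient estimation. \emph{Journal of Artificial Intelligence Research} 15.

Braverman, M., Garg, S., and Woodruff, D. P. (2020). The coin problem with applications to data streams. \emph{FOCS}.

De Asis, K., Bennett, B., and Sutton, R. S. (2018). Predicting periodicity with temporal difference learning. arXiv preprint.

De Asis, K., Chan, A., Pitis, S., Sutton, R. S., and Graves, D. (2020). Fixed-horizon temporal difference methods for stable reinforcement learning. \emph{AAAI}.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22.

Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences} 39.

Fedus, W., Gelada, C., Bengio, Y., Bellemare, M. G., and Larochelle, H. (2019). Hyperbolic discounting and learning over multiple horizons. arXiv:1902.06865.

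Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019). Communication complexity of estimating correlations. \emph{STOC}.

Jaeger, H. (2002). Short term memory in echo state networks. GMD Report 152.

Kurth-Nelson, Z. and Redish, A. D. (2009). Temporal-difference reinforcement learning with distributed representations. \emph{PLoS ONE} 4.

Li, Z., Han, J., E, W., and Li, Q. (2021). On the curse of memory in recurrent neural networks: approximation and optimization analysis. \emph{ICLR}.

Peller, V. V. (2003). \emph{Hankel Operators and Their Applications}. Springer.

Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. \emph{NIPS}.

Sahasranand, K. R. and Tyagi, H. (2021). Communication complexity of distributed high dimensional correlation testing. \emph{IEEE Transactions on Information Theory} 67.

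Shah, P., Bhaskar, B. N., Tang, G., and Recht, B. (2012). Linear system identification via atomic norm regularization. \emph{IEEE Conference on Decision and Control}.

Song, Y. (2026). The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816.

Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. \emph{Machine Learning} 3.

Tallec, C. and Ollivier, Y. (2018). Unbiased online recurrent optimization. \emph{ICLR}.

van Hasselt, H. and Sutton, R. S. (2015). Learning to predict independent of span. arXiv:1508.04582.

Zygmund, A. (2002). \emph{Trigonometric Series}, third edition. Cambridge University Press.

\endgroup
\end{document}
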